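# A doubly exponential lower bound for the grey wolf optimizer started on a narrow convex ridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stability theory of the grey wolf optimizer (GWO) due to Wang and Shi rests on the stagnation assumption, under which the three leaders never move. This paper shows that the assumption can hide a full exponential in the running time. In every sufficiently large dimension $D$, we construct a convex piecewise linear function and a thin convex polytope containing its unique minimizer. The standard GWO is initialized uniformly in this polytope, with at most $e^{D/4}$ agents and no boundary projection. With high probability, it returns a point at distance more than 1 from the minimizer, for any iteration budget up to $\exp(e^{cD})$. The function has condition number $e^{O(D/\ln D)}$; with a polynomial condition number, the bound is $\exp(D^{c\ln D})$. On the same instances, pure random search and the GWO with frozen leaders need only singly exponentially many samples. The proof rests on a new property of the sampling density: for positive leaders of comparable size, it is continuously differentiable but develops infinite curvature at its center.

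## 1. Introduction

Meta-heuristic algorithms are difficult to analyze because the points that guide the search are themselves selected from earlier samples. A common remedy is the stagnation assumption, which holds these points fixed. The resulting model is tractable, but it is rarely known how much it says about the actual algorithm.

The grey wolf optimizer (GWO) of Mirjalili et al. [1] is a widely used swarm algorithm in which every agent is resampled around the centroid of three leaders. Under the stagnation assumption, Wang and Shi [2] showed that its sampling distribution is symmetric and unimodal, derived recursions for its moments, and proved order-1 and order-2 stability. A companion paper [3] treats global convergence under the same assumption.

Less is known when the leaders move. Experiments show that the performance of the GWO deteriorates when the optimum is shifted away from the origin [4]. Luo et al. [5] question existing Markov chain proofs of its global convergence, and argue that stable convergence and global convergence are in conflict. For particle swarm optimization, Lehre and Witt [6] exhibit convergence to non-optimal points for very small swarms. Raß et al. [7] explain such behavior, under modeling assumptions, by coordinates whose step sizes collapse. Sharp ridges are a known cause of premature convergence in evolution strategies [8, section 5.4]. Our example combines the last two ideas. We know of no earlier superexponential lower bound for the GWO on a convex function.

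In this paper, we prove such a bound for the GWO with its standard parameters, started on a narrow ridge. Firstly, we refine the description of the sampling density in [2]. Then, we estimate the distribution of the samples that are accepted as new leaders. Finally, we show that the leaders stay on the wrong side of a coordinate hyperplane for any budget up to a doubly exponential one. From the same start, the stagnated algorithm comes close to the minimizer within a singly exponential budget. Thus running time guarantees obtained under stagnation do not extend to the actual GWO, even for convex objectives.

The paper is organized as follows. Section 2 recalls the algorithm. Section 3 studies the sampling density with the stagnation assumption, and section 4 gives the lower bound without it. Section 5 concludes. All proofs are in the Appendix.

## 2. An outline of GWO

Let $f:\mathbb R^D\to\mathbb R$ be the function to be minimized, $N\ge3$ the number of agents, and $T$ the number of iterations. The leaders $\mathbf p_1,\mathbf p_2,\mathbf p_3$ are initially the best three of the agents $\mathbf x_1(1),\dots,\mathbf x_N(1)$. For $t=1,\dots,T$,

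$$x_{ij}(t+1)=\frac13\sum_{k=1}^3p_{kj}(t)+\frac13\sum_{k=1}^3A_k\,|C_kp_{kj}(t)-x_{ij}(t)|,\qquad a(t)=2\Big(1-\frac tT\Big),\tag{2.1}$$

where $A_k\sim U[-a(t),a(t)]$ and $C_k\sim U[0,2]$ are drawn independently for all $i,j,k,t$. As in [2], positions are not projected onto a bounded region.

The new positions are then examined one at a time. A position is *accepted* if it is strictly better than the worst leader. Following Eqs. (2.4)–(2.6) of [2], it overwrites the best leader that is strictly worse than itself. The best leader is returned at the end.

We use only that the overwritten leader is worse than the new point and is chosen by comparing function values. Hence the results also cover the variant that keeps the best three points found so far.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the maximum norm.

## 3. Sampling distribution of the new solution with stagnation assumption

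### 3.1 Preliminaries and assumptions

Consider one coordinate, with fixed leader values $p_1,p_2,p_3$ of mean $\bar p$. We call them *balanced* if $p_k\ge\bar p/2>0$ for all $k$, which implies $p_k\le2\bar p$. Let $x'$ be the result of one update from a previous position $x$, which may be random but is independent of the new coefficients.

**Proposition 1.1**

For balanced leaders and $0<a\le2$, the variable $x'$ has a continuously differentiable probability density function (PDF) $h$, symmetric and unimodal about $\bar p$. Moreover,

$$h\le\frac C{a\bar p},\qquad |h'|\le\frac C{(a\bar p)^2},\qquad h(\bar p+\xi)\le\frac1{2|\xi|},\tag{3.1}$$

$$\mathbb E(x'-\bar p)^2\le\tfrac49\big(\mathbb E(x-\bar p)^2+\bar p^2\big).\tag{3.2}$$

The symmetry, the unimodality and the recursion behind (3.2) are from [2].

### 3.2 Shape of the PDF near its center

We call $h$ *settled* if the leaders are balanced, $1/44\le a\le2$, and $x$ has a symmetric unimodal PDF about $\bar p$ with variance at most $\bar p^2$. By proposition 1.1, the condition on $x$ holds after sufficiently many updates with fixed leaders.

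**Proposition 1.2**

There is an absolute constant $v_0\in(0,1/5]$ such that every settled PDF satisfies, for $0<v\le2v_0$,

$$c\le\bar p\,h(\bar p+\bar pv)\le C,\qquad c\,v\ln\frac1v\le-\bar p\,(\ln h)'(\bar p+\bar pv)\le C.\tag{3.3}$$

**Remark 1**

Corollary 2.3 of [2] gives differentiability when a constant $x$ lies outside at least one interval $[0,2p_k]$, and leaves the other case undecided. Proposition 1.1 decides it for balanced leaders. According to proposition 1.2, this cannot be improved to a second derivative at the center.

## 4. Running time of GWO without stagnation assumption

### 4.1 The objective function

Let $m=D-1$ be sufficiently large. Write $\mathbf x=(u,y_1,\dots,y_m)$ and $z=y_1$. Set $\varepsilon=m^{-3}$, choose any $K$ with $m^6\le K\le e^{m/\ln m}$, and define

$$\rho(\mathbf x)=K\max\{|u-1|,|y_2-z|,\dots,|y_m-z|\},\qquad f(\mathbf x)=\max\{\rho(\mathbf x),z\}+\varepsilon|z+1|.\tag{4.1}$$

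The function $f$ is convex, piecewise linear and $3K$-Lipschitz. It vanishes at $\mathbf x^*=(1,-1,\dots,-1)$ and satisfies $f(\mathbf x)\ge\varepsilon\|\mathbf x-\mathbf x^*\|$. By its condition number we mean the ratio $3K/\varepsilon$. The agents will start in

$$\Omega_0=\{\rho\le1,\ 1/2\le z\le1\}.$$

We call $F=f-\varepsilon$ the *level*. It satisfies $F=\max\{\rho,z\}+\varepsilon z$ when $z\ge0$, and $F\ge\rho-\varepsilon|z|$ everywhere. Let $\ell_k$ and $z_k$ be the levels and $z$-coordinates of the leaders, and put

$$r=\max_k\ell_k,\qquad\eta=\tfrac13(z_1+z_2+z_3),\qquad Q=\{F<r\}.$$

Thus $Q$ is the set of acceptable points. The leaders are *regular* if

- (R1) $0<\max z_k\le2\min z_k$;
- (R2) $r/2\le\min\ell_k$ and $r\le2$;
- (R3) $\eta\ge r/\sqrt K$.

Any three points of $\Omega_0$ are regular and have $\eta>r/4$. Regular leaders satisfy $z_k\ge3\eta/5$ and $(1+\varepsilon)\eta\le r$. Each has its $y$-coordinates within $r/K\le\eta/\sqrt K$ of $z_k$, and its $u$-coordinate within $r/K$ of 1. In particular, they are balanced in every coordinate.

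**Remark 2**

The idea of the construction is as follows. Acceptance forces all $m$ coordinates $y_j$ to make nearly the same move, so the accepted $z$ has a density roughly proportional to $h^m$. By (3.3), its relative variance is $O(1/(m\ln m))$. The levels shrink at the larger relative rate $1/m$ per replacement. The ridge therefore stays thin compared with $\eta$, and the leaders cannot cross $z=0$. Meanwhile $u$ must hit a shrinking interval around 1, so the waiting times grow exponentially with the number of replacements.

### 4.2 Sampling distribution of the accepted solution

**Proposition 2.1**

For regular leaders, $m^{-2}\le a\le2$, and any previous position, the new position lies in $Q$ with probability at most $e^{-5m}$.

Write $\xi=z-\eta$. A point of $Q$ is *typical* if $|\xi|\le v_0\eta$ and $F\ge r/2$.

**Proposition 2.2**

Let the leaders be regular, and let $\nu$ be a product of $D$ settled PDFs for these leaders. Under $\nu(\cdot\mid Q)$ the following hold.

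(i) The point is typical with probability at least $1-e^{-cm}$.

(ii) The probability that it is typical and $(1-m^{-2})\ell_k\le F\le\ell_k$ for some $k$ is at most $C/m$.

(iii) If $\eta\le r/4$, then for every measurable $\Phi\ge0$,

$$\mathbb E[\Phi(\xi,F);\text{ typical}]\le(1+Cm^{-2})\,\mathbb E\,\Phi(\eta\zeta,rW^{1/m}).$$

Here $W\sim U[0,1]$, and $\zeta$ is a symmetric variable independent of $W$, whose law depends only on $\nu$, with

$$|\zeta|\le v_0,\qquad\mathbb E\zeta^2\le\frac C{m\ln m},\qquad\mathbb P(|\zeta|>m^{-1/4})\le e^{-\sqrt m}.\tag{4.2}$$

The next proposition transfers these estimates to the actual algorithm. Put

$$B=e^mNT,\qquad L=\lceil12\ln B\rceil,\qquad t_*=\lfloor87T/88\rfloor,$$

so that $a(t)\ge1/44$ for $t\le t_*$. In the rest of this subsection assume $N\le e^{D/4}$ and $\ln T\le e^m$. Then $LNe^{-5m}\le e^{-m}$.

Let $\sigma$ be a stopping time at which the leaders are regular and $r\ge B^{-2}$. Let $\tau>\sigma$ be the first time at which an agent lies in $Q$. The replacement at time $\tau$ is *clean* if $\sigma+L\le\tau\le t_*$, exactly one agent $\mathbf X$ lies in $Q$, and all positions up to time $\tau$ have norm at most $B$.

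**Proposition 2.3**

Conditionally on the past at time $\sigma$:

(i) The probability that $\tau\le t_*$ and either $\tau<\sigma+L$ or several agents lie in $Q$ at time $\tau$ is at most $2e^{-m}$.

(ii) For every measurable $\Phi\ge0$, with $\nu$ ranging over products of settled PDFs,

$$\mathbb E[\Phi(\mathbf X);\text{ clean}]\le(1+e^{-m})\sup_\nu\mathbb E_\nu[\Phi\mid Q].$$

To maintain (R3), we compare the state $S=(\ell_1,\ell_2,\ell_3,z_1,z_2,z_3)$ with a *noiseless chain* on $(0,\infty)^6$. In one step, this chain draws $s=rW^{1/m}$, selects the index $k$ that the GWO would overwrite with a point of level $s$, and replaces $(\ell_k,z_k)$ by $(s,\eta)$. Let

$$V_0(S)=(\ell_1\ell_2\ell_3)^{\theta/3}\eta^{-\theta},$$

and let $V_n(S)$ be the expectation of $V_0$ after $n$ noiseless steps from $S$.

**Proposition 2.4**

There is an absolute constant $c_1>0$ such that, for $\theta=c_1\ln m$ and all $n\ge0$,

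$$V_n(S)\le\Big(1-\frac\theta{100m}\Big)^n\Big(\frac r{\min z_k}\Big)^\theta.\tag{4.3}$$

If the actual state $S$ at time $\sigma$ has $\eta\le r/4$, then the state $S'$ at time $\tau$ satisfies, conditionally on the past at $\sigma$,

$$\mathbb E[V_n(S');\text{ clean and typical}]\le\Big(1+\frac\theta{100m}\Big)V_{n+1}(S).\tag{4.4}$$

Exponential potentials of this kind are standard in drift analysis [9]. The noiseless chain accounts for the fact that the centroid moves at a replacement even when there is no noise.

### 4.3 Lower bound and comparison with the stagnation model

**Proposition 3.1 (main result)**

There are absolute constants $c_0>0$ and $D_0$ with the following property. Let $D\ge D_0$, let $f$ be given by (4.1) with $m^6\le K\le e^{m/\ln m}$, and put $\Lambda=K^{c_0\ln m}$. Suppose that $3\le N\le e^{D/4}$, that all agents start in $\Omega_0$, and that

$$T\le e^\Lambda.$$

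Then, with probability at least $1-1/\Lambda$, all leaders have $z>0$ throughout the run. In that case every evaluated point has $f>\varepsilon$, and the returned point is at distance more than 1 from $\mathbf x^*$.

For $K=e^{m/\ln m}$, the bound on $T$ is $\exp(e^{c_0(D-1)})$. For $K=m^6$, the condition number is $3m^9$ and the bound is at least $\exp(D^{c\ln D})$.

For a random start, let $\Omega$ be the pyramid with apex $\mathbf x^*$ and base $\{z=1,\ \rho\le1\}$.

**Corollary 3.1**

Keep the other assumptions of proposition 3.1. If the initial agents are independent and uniform in $\Omega$, its conclusion holds with probability at least $1-1/\Lambda-e^{-D/30}$. If they are independent and uniform in $[-2,2]^D$, it holds with probability at least $\frac12(2K)^{-ND}$.

The same instances are much easier when the leaders are not updated.

**Proposition 3.2**

Let $D$, $K$ and $N$ be as in proposition 3.1.

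(i) Uniform random search in $\Omega$ finds a point with $f\le\varepsilon/2$ after at most $(3m^3)^D$ samples in expectation.

(ii) Suppose the agents start in $\Omega_0$, the initial leaders are never updated, and $T\ge K^{3D}$. Then some agent reaches $f\le\varepsilon/2$ with probability at least $1-2e^{-m}$.

Consequently, for every budget $K^{3D}\le T\le e^\Lambda$, the stagnation model succeeds with high probability, while the actual GWO fails with high probability from the same start.

## 5. Conclusion

On a convex function with a unique minimizer, updating the leaders can raise the budget required by the GWO from singly to doubly exponential in the dimension. This limits how far the stagnation analysis can be extended. The proof uses the symmetry and unimodality found in that analysis, together with the infinite curvature of the density at its center.

The result concerns large dimensions and finite budgets, and it does not assert non-convergence as $T\to\infty$. The high-probability statements require a start near the ridge. For uniform initialization in a large cube, we obtain only the small failure probability of corollary 3.1. Whether that probability can be made constant remains open.

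## Appendix

**Proof of proposition 1.1**

By scaling, let $\bar p=1$. Put $d_k=|C_kp_k-x|$ and $b_k=ad_k/3$. Given $x$ and the $C_k$, the variable $x'-1$ is a sum of independent uniform variables on $[-b_k,b_k]$. Its PDF $\psi$ is $C^1$, symmetric and unimodal. If $b_{(1)}\ge b_{(2)}$ are the two largest half-widths, then

$$\psi\le\frac1{2b_{(1)}}\le(b_1b_2b_3)^{-1/3},\qquad|\psi'|\le\frac1{4b_{(1)}b_{(2)}}\le(b_1b_2b_3)^{-2/3}.$$

Given $x$, the $d_k$ are independent. Also $\mathbb E[d_k^{-2/3}\mid x]\le C$, because $C_kp_k$ has density at most 1. Averaging gives the first two bounds in (3.1), and dominated convergence gives $h\in C^1$. The third bound holds for every symmetric unimodal PDF. Finally,

$$\mathbb E(x'-1)^2=\frac{a^2}9\Big(\mathbb E(x-1)^2+\frac49\sum_kp_k^2-1\Big),$$

and $\sum p_k^2\le9/2$ for balanced leaders. □

**Proof of proposition 1.2**

Let $\bar p=1$. Both $x$ and $x'$ have variance at most 1, so each lies in $[-1,3]$ with probability at least $3/4$. Symmetry and unimodality give $h(1)\ge3/16$ and $\mathbb P(1/2\le x\le1)\ge3/32$. Together with (3.1), this proves all the claims for small $v_0$, except the logarithmic lower bound.

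Fix $x\in[1/2,1]$. For $\lambda=2^{-i}$ with $i\ge2$, consider the event

$$x-\tfrac32\lambda<C_kp_k\le x-\lambda\qquad(k=1,2,3).$$

These events are disjoint. Each has probability at least $(\lambda/8)^3$, since the interval lies in $[0,1]\subset[0,2p_k]$.

On this event $b_k\le\lambda$, and the sum of any two half-widths exceeds the third by more than $a\lambda/6\ge\lambda/264$. Hence, for $0<v\le\lambda/264$, the point $v$ lies in the central quadratic piece of $\psi$, where

$$-\psi'(v)=\frac v{4b_1b_2b_3}\ge\frac v{4\lambda^3}.$$

Each dyadic $\lambda\in[264v,1/4]$ thus contributes at least $v/2048$ to $\mathbb E[-\psi'(v)\mid x]$, and all other contributions are nonnegative. There are at least $c\ln(1/v)$ such values when $v_0$ is small. Therefore $-h'(1+v)\ge cv\ln(1/v)$. □

**Proof of proposition 2.1**

Put $R(z)=r+\varepsilon|z|$. On $Q$ we have $\rho\le R(z)$, so each $y_j$ with $j\ge2$ lies in

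$$J(z)=[z-R(z)/K,\ z+R(z)/K].$$

Condition on $z$; the other coordinates are independent. Let $\bar y_j$ be the mean of the leaders' $y_j$-coordinates.

If $|z|\le4\eta$, then $J(z)$ has length at most $4\eta/\sqrt K$. By (3.1), it contains $y_j$ with probability at most $C/(a\sqrt K)\le C/m$.

If $|z|>4\eta$, then $J(z)$ has length at most $2|z|/\sqrt K$ and is at distance at least $|z|/2$ from $\bar y_j$. By the last bound in (3.1), the probability is at most $2/\sqrt K$.

In both cases the product over $j$ is at most $(C/m)^{m-1}\le e^{-5m}$. □

**Proof of proposition 2.2**

Let $h_0,h_1,\dots,h_m$ be the PDFs of $u,y_1,\dots,y_m$, with centers $\bar u,\bar y_1=\eta,\dots,\bar y_m$. Put

$$h_*=h_0(\bar u)\prod_{j=1}^mh_j(\bar y_j),\qquad H(v)=\prod_{j=1}^m\frac{h_j(\bar y_j+\eta v)}{h_j(\bar y_j)},\qquad I=\int_{-v_0}^{v_0}H(v)\,dv.$$

Let $\zeta$ have the even density $H/I$ on $[-v_0,v_0]$.

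*Step 1: the variable $\zeta$.* Since $|\bar y_j/\eta-1|\le K^{-1/2}$, (3.3) gives

$$cmv\ln(1/v)\le-(\ln H)'(v)\le Cm\qquad(0<v\le v_0).$$

The upper bound yields $I\ge c/m$. By the lower bound, $H(v)e^{\gamma v^2/2}$ is non-increasing on $[0,m^{-1/4}]$ for some $\gamma=cm\ln m$.

Conditionally on $|\zeta|\le m^{-1/4}$, the density of $\zeta$ relative to a centered normal law of variance $1/\gamma$ is therefore non-increasing in $|v|$. So its second moment is at most $1/\gamma$. Also

$$\mathbb P(|\zeta|>m^{-1/4})\le H(m^{-1/4})/I\le Cm\,e^{-c\sqrt m\ln m}\le e^{-\sqrt m}.$$

This proves (4.2).

*Step 2: the central region.* The set $M=\{|\xi|\le v_0\eta,\ \rho\le r\}$ contains all points of $Q$ with $|\xi|\le v_0\eta$. On $M$, both $|u-\bar u|$ and $|y_j-\bar y_j-\xi|$ are at most $2r/K\le2\eta/\sqrt K$. By (3.3) and $m/\sqrt K\le m^{-2}$, the density of $\nu$ on $M$ is $(1+O(m^{-2}))h_*H(\xi/\eta)$.

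For fixed $z$, the set $\{\rho\le s\}$ has volume $(2s/K)^m$. Hence the image of $\nu|_M$ under $(\xi,\rho)$ is

$$(1+O(m^{-2}))\,Z\cdot\mathrm{Law}(\eta\zeta,rW^{1/m}),\qquad Z=h_*\eta I(2r/K)^m,\tag{A.1}$$

where the error is a uniform bound on the ratio of densities.

A point of $M$ lies in $Q$ if both $\rho$ and $z$ are below $r/(1+\varepsilon)$. Under the law in (A.1), the first condition has probability $(1+\varepsilon)^{-m}\ge1-m^{-2}$. The second holds whenever $\xi<0$, and holds on all of $M$ if $\eta\le r/4$. Therefore

$$\nu(Q)\ge Z/3,\qquad\text{and}\qquad\nu(Q)\ge(1-Cm^{-2})Z\ \text{ if }\eta\le r/4.\tag{A.2}$$

*Step 3: the tails.* Fix $z$ with $|\xi|>v_0\eta$. For $j\ge2$, the distance from $J(z)$ to $\bar y_j$ is at least $|\xi|-(R(z)+r)/K\ge|\xi|/2$. By (3.1), (3.3) and unimodality, on $J(z)$ we have

$$h_j\le\min\{(1-c_2)h_j(\bar y_j),\ 1/|\xi|\}$$

for an absolute constant $c_2>0$. Since $|z|\le C|\xi|$ and $rh_j(\bar y_j)\ge c$,

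$$\mathbb P(y_j\in J(z))\le\frac2K\big[(1-c_2)rh_j(\bar y_j)+C\varepsilon\big]\le\Big(1-\frac{c_2}2\Big)\frac{2r}Kh_j(\bar y_j).$$

The condition $K|u-1|\le R(z)$ has probability at most $2R(z)h_0(\bar u)/K$. Moreover $\mathbb E_\nu R(z)\le2r$, since $z$ has mean $\eta$ and variance at most $\eta^2$. Integrating over $z$ gives

$$\nu(Q\setminus M)\le\frac{2(1-c_2/2)^{m-1}}{\eta h_1(\eta)I}\,Z\le e^{-cm}Z.\tag{A.3}$$

*Step 4: the three claims.* On $M$, the inequality $F<r/2$ implies $\rho<r/2$, which has $\nu$-measure at most $2^{1-m}Z$. With (A.2) and (A.3), this proves (i).

In the event of (ii), either $\rho$ or $z$ lies in $[(1-2m^{-2})\ell_k,\ell_k]$. Under the law in (A.1), their densities are at most $m/r$ and $Cm/\eta$, respectively. The case of $z$ is possible only if $\eta\ge r/4$, because $z\le6\eta/5$ and $\ell_k\ge r/2$. This proves (ii).

If $\eta\le r/4$, a typical point has $(1+\varepsilon)z<r/2\le F$, so $F=\rho+\varepsilon z$. The density of $rW^{1/m}$ is non-decreasing on $(-\infty,r)$. Shifting it to the right by $\varepsilon z$ therefore cannot increase it below $r$. Now (A.1) and (A.2) prove (iii). □

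**Proof of proposition 2.3**

From time $\sigma$ to time $t_*$, run a copy $\tilde{\mathbf x}_i(t)$ with frozen leaders and the same random coefficients. It agrees with the algorithm up to and including time $\tau$. Order its samples by time and then by agent, and call a sample in $Q$ a hit.

By proposition 2.1, each sample is a hit with conditional probability at most $e^{-5m}$, given the earlier samples. Applying this to the first $L$ iterations, and to the remaining agents after the first hit, gives (i). It also shows that the expected number of hits at times in $[\tau,\tau+L)$ is at most $1+LNe^{-5m}\le1+e^{-m}$.

For $\sigma+L\le t\le t_*$, let $G_t$ be the event that $\tau>t-L$ and all positions at time $t-L$ have norm at most $B$. Let $\nu_{t,i}$ be the law of $\tilde{\mathbf x}_i(t)$ given the past at time $t-L$. It is a product law.

Each coordinate has center $\bar p\ge B^{-3}$, by (R3) and $r\ge B^{-2}$. On $G_t$, (3.2) bounds its variance at time $t-1$ by

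$$(4/9)^{L-1}(2B)^2+\tfrac45\bar p^2\le\bar p^2.$$

So $\nu_{t,i}$ is a product of settled PDFs on $G_t$. Consequently,

$$\mathbb E[\Phi(\mathbf X);\text{ clean}]\le\sum_{t,i}\mathbb E\big[1_{G_t}\nu_{t,i}(\Phi1_Q)\big]\le\sup_\nu\mathbb E_\nu[\Phi\mid Q]\cdot\mathbb E\sum_{t,i}1_{G_t}1_Q(\tilde{\mathbf x}_i(t)).$$

Every hit counted in the last sum has $\tau\le t<\tau+L$. This proves (ii). □

**Proof of proposition 2.4**

In the noiseless chain, write $s=re^{-Y/m}$ and $\ell_k=re^{-e_k/m}$, where $Y$ is a standard exponential variable. The intervals $[e_k,e_k+1]$ have total length at most 3, so $Y$ avoids them with probability at least $e^{-3}$. In that case the overwritten level is multiplied by at most $e^{-1/m}$.

Each step thus multiplies the expectation of $(\ell_1\ell_2\ell_3)^{\theta/3}$ by at most

$$1-e^{-3}(1-e^{-\theta/(3m)})\le1-\frac\theta{100m}.$$

The quantity $\min z_k$ never decreases in this chain, which proves (4.3).

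The levels and the overwritten indices of the noiseless chain do not depend on $\mathbf z=(z_1,z_2,z_3)$. After $n$ steps, the centroid equals $\langle\mathbf w,\mathbf z\rangle$ for a probability vector $\mathbf w$ determined by those indices. For fixed levels, $V_n$ is therefore a nonnegative mixture of the functions $\langle\mathbf w,\mathbf z\rangle^{-\theta}$.

Apply propositions 2.3(ii) and 2.2(iii). At the cost of a factor $1+Cm^{-2}$, we may replace the actual step by a noiseless step in which $\eta\zeta$ is added to the new entry. Given $W$, this addition multiplies each $\langle\mathbf w,\mathbf z\rangle$ by $1+\beta\zeta$, where $0\le\beta\le\eta/\min z_k\le5/3$.

Let $1\le\theta\le\ln m$. On $|\zeta|\le m^{-1/4}$ use Taylor's formula, whose linear term has mean zero by symmetry. By (4.2),

$$\mathbb E(1+\beta\zeta)^{-\theta}\le1+C\theta^2\mathbb E\zeta^2+(3/2)^\theta e^{-\sqrt m}\le1+\frac{C'\theta^2}{m\ln m}$$

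with an absolute constant $C'\ge1$. Choosing $c_1=1/(200C')$ gives (4.4) for large $m$. □

**Proof of proposition 3.1**

We take $c_0\le1$, so that $\ln T\le\Lambda\le e^{c_0m}$ and section 4.2 applies.

If $T<m^2$, then $a(t)\ge m^{-2}$ for $t<T$. By proposition 2.1, these updates produce no accepted point, except with probability $NTe^{-5m}\le1/\Lambda$. The last update has $a=0$ and produces only the centroid, which has $z>0$. Assume from now on that $T\ge m^2$.

*Step 1: good replacements.* Let $1=\tau_0<\tau_1<\cdots$ be the initial time and the times at which the leaders change, with states $S_0,S_1,\dots$. Call replacement $n$ *eligible* if all earlier ones are good and the leaders at $\tau_{n-1}$ are regular with $r\ge B^{-2}$. Call it *good* if it is eligible, clean and typical.

A good replacement preserves (R2) by the definition of a typical point. It also preserves (R1). Indeed, scale so that $\min z_k=1$ and $\max z_k=q\le2$. The new value lies in

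$$\Big[\frac45\cdot\frac{2+q}3,\ \frac65\cdot\frac{1+2q}3\Big]\subset[q/2,\,2].$$

Furthermore, the new centroid is at least $\frac13(\frac35+\frac35+\frac45)\eta=\frac23\eta$, and $r$ does not increase.

*Step 2: four unlikely events.* Put $n_0=\lceil18m^2\ln B\rceil$.

Let $E_1$ be the event that some position generated up to time $t_*$, with the leaders regular at all earlier times, has norm above $B$ or has $K|u-1|<B^{-2}$. While the leaders are regular, (3.2) gives $\mathbb E[x'^2\mid\text{past}]\le C+x^2/2$ in each coordinate. So the second moments, restricted to this regularity event, are bounded by $C$. The conditional density of $u$ is at most $C$ by (3.1). Hence

$$\mathbb P(E_1)\le CNTD/B^2\le e^{-m}.$$

Let $E_2$ be the event that some eligible replacement $n\le n_0$ either falls under proposition 2.3(i), or is clean but not typical. By propositions 2.3 and 2.2(i), $\mathbb P(E_2)\le n_0e^{-cm}$.

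Let $E_3$ be the event that the first $n_0$ replacements are good and at least half of them multiply $\ell_1\ell_2\ell_3$ by more than $1-m^{-2}$. Apply propositions 2.3(ii) and 2.2(ii) successively, and sum over the possible sets of indices. This gives

$$\mathbb P(E_3)\le2^{n_0}(C/m)^{n_0/2}\le e^{-m}.$$

Let $E_4$ be the event that some replacement $n\le n_0$ is good and $S_n$ violates (R3). In this event, let $j$ be the smallest index such that $S_j,\dots,S_n$ all have $\eta\le r/4$. Then $j\ge1$. By step 1, the state $S_j$ has $\eta\ge r/6$ and $\min z_k\ge r/10$; in particular $j<n$. By (R2),

$$V_0(S_n)\ge(\sqrt K/2)^\theta.$$

For a fixed pair $(j,n)$, iterate (4.4) backwards from $n$ to $j$ and then use (4.3). The expectation of $V_0(S_n)$ on the event just described is at most

$$\Big(1+\frac\theta{100m}\Big)^{n-j}\Big(1-\frac\theta{100m}\Big)^{n-j}10^\theta\le10^\theta.$$

Markov's inequality and a sum over pairs give $\mathbb P(E_4)\le n_0^2(20/\sqrt K)^\theta\le n_0^2K^{-\theta/4}$.

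For fixed $c_0$ and large $m$ we have $n_0\le\Lambda^2$. The four probabilities therefore sum to at most

$$2e^{-m}+\Lambda^2e^{-cm}+\Lambda^4K^{-(c_1/4)\ln m}\le1/\Lambda,$$

if $c_0$ is small enough and then $D_0$ is large enough. Assume that none of the four events occurs.

*Step 3: the run up to $t_*$.* By induction, every replacement $n\le n_0$ with $\tau_n\le t_*$ is good and leaves regular leaders. Their levels are at least $B^{-2}$: the initial levels exceed $1/2$, and each new one satisfies $F\ge K|u-1|\ge B^{-2}$.

If $\tau_{n_0}\le t_*$, then, since $E_3$ does not occur, the state $S_{n_0}$ would satisfy

$$B^{-6}\le\ell_1\ell_2\ell_3\le8e^{-n_0/(2m^2)}\le8B^{-9},$$

which is false. Hence, up to time $t_*$, the leaders are regular with $\eta\ge B^{-3}$, all positions have norm at most $B$, and replacements are at least $L$ iterations apart.

*Step 4: the rest of the run.* Whenever all $z_k>0$, (2.1) shows that an agent's old and new coordinates $z$ and $z'$ satisfy

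$$|z'-\eta|\le a(2\eta+|z|).\tag{A.4}$$

At least $T/88-1\ge3L$ times have $1/44\le a(t)\le1/22$. Among them are $L$ consecutive times with the same leaders. By (A.4), at the last of these times every agent has

$$|z|\le22^{1-L}B+2\eta\le9\eta.$$

From then on $a\le1/22$. We claim that the following condition persists: all $z_k>0$, and all agents have $|z|\le9\eta$. Under this condition, (A.4) puts every new value in $[\eta/2,3\eta/2]$, so the leaders stay positive. The next centroid $\eta'$ is either unchanged or includes a new value, so $\eta'\ge\eta/6$. Every new value is thus at most $9\eta'$. This proves the claim, and the leaders have $z>0$ until the end. □

**Proof of corollary 3.1**

The set $\Omega\setminus\Omega_0$ is the part of the pyramid with $z<1/2$. Its relative volume is $(3/4)^D$, and $N(3/4)^D\le e^{-D/30}$. The relative volume of $\Omega_0$ in $[-2,2]^D$ is $\frac18(2K)^{-m}\ge(2K)^{-D}$. Both claims follow from proposition 3.1. □

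**Proof of proposition 3.2**

(i) On $\Omega$ we have $f\le1+2\varepsilon$. By convexity, $f\le\varepsilon/2$ on the copy of $\Omega$ shrunk towards $\mathbf x^*$ by the factor $\varepsilon/3$. This copy has relative volume $(\varepsilon/3)^D$.

(ii) Follow one agent for $t\le T/4$, so that $a\ge3/2$. Every coordinate has center $\bar p\in[0.49,1.01]$. In one update, with probability at least $c$, all $A_k\ge1.1$, and all $C_k\le0.05$ if $x\ge\bar p$, or all $C_k\ge1.95$ if $x<\bar p$. In that case

$$x'-\bar p\ge1.1\,(|x-\bar p|+0.95\bar p)\ge|x-\bar p|+\bar p.$$

Divide these times into blocks of $L$ updates, and suppose a block starts from norm at most $B$. At its end, each coordinate has variance at most $\bar p^2$, as in the proof of proposition 2.3. Considering the last four updates gives $\mathbb P(|x-\bar p|\ge4\bar p)\ge c$.

By Chebyshev's inequality, $\mathbb P(4\bar p\le|x-\bar p|\le C\bar p)\ge c/2$. By symmetry and unimodality, the PDF is then at least a positive absolute constant on $|x-\bar p|\le4\bar p$.

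The block therefore ends within distance $\varepsilon/(6K)$ of $\mathbf x^*$, where $f\le\varepsilon/2$, with conditional probability at least $(c\varepsilon/K)^D\ge K^{-2D}$. For $T\ge K^{3D}$ there are at least $T/(8L)\ge mK^{2D}$ blocks. The probability that all of them start from norm at most $B$ and fail is at most $e^{-m}$. As in the bound for $E_1$, the norm exceeds $B$ at some time with probability at most $e^{-m}$. □
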